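\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{PASproblem}{The Persistent Area Service problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cov}{\mathcal{C}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Serving in Flight: The Asymptotically Optimal\\ UAV Fleet for Persistent Service of a Region}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Recharge schedules for persistent aerial service keep UAVs at fixed locations and count their trips to a recharging station as lost time. When the task is to serve a ground region, UAVs can also serve while they travel. In this paper, we determine the minimum fleet that keeps every point of a planar region served at every instant, to leading order as the service radius tends to zero. We assume identical UAVs with speed-independent consumption, stations of unlimited capacity, no collision constraints, and a compact region within round-trip range whose boundary has zero area. We prove that the optimum is given by a linear program over flight paths. For a disc with a central station we obtain a closed form, and an explicit schedule that is optimal up to $O(N^{3/4})$ UAVs, where $N$ is the fleet needed with unlimited batteries. For a connected Lipschitz region with interior stations and a sufficiently long battery life, we prove an area law: the leading term depends on the area and the number of stations, but neither on the shape of the region nor on the positions of the stations. For convex regions containing their stations, the travel overhead is at most quadratic in the ratio of distance to battery life, and it never doubles the leading term. With fixed locations, already on a disc, that overhead is at least linear and can be arbitrarily large.
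\end{abstract}

\begin{IEEEkeywords}
UAV, recharge schedule, fleet size, persistent coverage, disc covering.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{network} of unmanned aerial vehicles (UAVs) can stand in for ground infrastructure only if its service outlasts its batteries. An operator must therefore know how many UAVs such a service takes. Arribas, Cholvi and Mancuso~\cite{ACM} studied this question for fixed aerial locations and one recharging station (RS). If a battery lasts $f$, its replacement takes $c$, and location $i$ is at flight time $g_i$ from the RS, they showed that the fleet size is at least
\begin{equation}
M_{LB}=\Big\lceil \sum_i \frac{f+c}{f-2g_i}\Big\rceil .
\label{eq:ACM}
\end{equation}
They attained this bound for equal distances, and came within $10\%$ of it on average in simulations with unequal distances.

Bound~\eqref{eq:ACM} charges every trip as lost time. However, aerial locations are often just a means to serve a region on the ground, and a UAV that crosses the region has users beneath it. It is not clear how much of this time can be recovered. An economical covering is a hexagonal pattern with no slack, while recharging forces a permanent two-way traffic through that pattern, and no gap may open at any instant.

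In this article, we determine how much can be recovered by large fleets. We fix a region of area $A$ and $k$ stations. Every point is within flight time $R<f/2$ of a station, and each airborne UAV serves a disc of radius $r$. Let $N$ be the least number of such discs that cover the region, and let $M$ be the least fleet that serves it persistently. Put
\begin{equation}
F(z)=\frac{2}{1+\sqrt{1-z^2}},\quad \omega=\frac{2R}{f},\quad \omega_*=\frac2f\sqrt{\frac{A}{k\pi}} .
\label{eq:F}
\end{equation}
In the model of Section~\ref{s:scenario}, we prove the following as $r\to0$.

\begin{enumerate}
\item \emph{Arbitrary regions.} For every compact region whose boundary has zero area,
\[
M/N\longrightarrow (f+c)\,\Phi/A,
\]
where $\Phi$ is the least launch rate that supplies each part of the region with enough UAVs \emph{on average} (Theorem~\ref{th:main}). Thus gap-free service at every instant costs nothing extra to leading order.
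\item \emph{Discs.} For a disc with one central RS and every $\omega<1$,
\[
M=(1+c/f)\,F(\omega)\,N+O(N^{3/4}),
\]
and an explicit schedule achieves this (Corollary~\ref{cor:disc}).
\item \emph{Area law.} The limit of $M/N$ is always at least $(1+c/f)F(\omega_*)$. Equality holds for every connected Lipschitz region with interior stations, once $f$ exceeds a threshold that depends on the region and the stations (Theorem~\ref{th:area}). Beyond that threshold, the distances to the stations have no effect on the limit.
\item \emph{Convex regions.} If the region is convex and contains the stations, the limit is at most $(1+c/f)F(\omega)$, for every $\omega<1$ (Theorem~\ref{th:bounds}).
\end{enumerate}

Note that $F(\omega)=1+\omega^2/4+O(\omega^4)$ and $F<2$. On a disc, the corresponding factor imposed by~\eqref{eq:ACM} on any choice of fixed locations is $1+2\omega/3+O(\omega^2)$, and it diverges as $\omega\to1$. With the parameters of~\cite{ACM}, serving in flight lowers the limiting number of backup UAVs from at least $30\%$ of $N$ to about $3.5\%$.

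These results do not contradict~\cite{ACM}, where service is possible only at the locations. They are also asymptotic: we prove a convergence rate for discs only, and we make no claim about small fleets.

Section~\ref{s:related} reviews earlier work and Section~\ref{s:scenario} fixes the model. Section~\ref{s:disc} solves the case of a disc. Section~\ref{s:cost} gives the general lower bound and evaluates it, and Section~\ref{s:berr} constructs schedules that match it. Section~\ref{s:num} contains a numerical analysis, and Section~\ref{s:concl} concludes.

\section{Related Work}
\label{s:related}

Shakhatreh et al.~\cite{Shak} posed the problem of covering an area continuously with the fewest rechargeable UAVs. They divide the area into subareas and give a heuristic that moves UAVs along cycles through the RS. In their model, a UAV cannot leave a subarea before its successor has arrived, so travel provides no coverage. Hartuv, Agmon and Kraus~\cite{HAK1,HAK2} minimize the number of spare UAVs for fixed locations, with one or several stations, by means of bin packing.

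The work closest to ours is~\cite{ACM}. We use its rotating replacement rule, \textsc{HoRR}, as a building block, and our lower bounds extend its duty-cycle argument. Later studies address the number of charging pads~\cite{Kumar} and the sizing of fleets under synchronized replacement requests~\cite{Ramesh}. Coverage by moving, energy-limited robots has been approached through feedback control~\cite{Derenick}, and through patrolling, where points need only be revisited~\cite{Seyedi}. We know of no earlier determination of the optimal fleet when travelling UAVs contribute to an uninterrupted covering.

Without batteries, the asymptotic answer is Kershner's theorem~\cite{Kershner}, which we use in the form given by Fejes T\'oth~\cite{FT}. Describing traffic by a measure on paths is standard in congested transport~\cite{CJS}. The routine of Section~\ref{ss:weave} borrows the idea of stripes on widely separated scales from the theory of laminates~\cite{Muller}, and its selection rule from reservoir sampling~\cite{Vitter}.

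\section{Reference Scenario}
\label{s:scenario}

We keep the battery model of~\cite{ACM} and measure distances in flight time, so that the maximum speed is $1$.

\paragraph{The RSs} The stations form a set $\mathcal S\subset\R^2$ of $k\ge1$ points, and $g(x)=\dist(x,\mathcal S)$. A station can handle any number of UAVs at once.

\paragraph{UAVs} A \emph{sortie} is a $1$-Lipschitz trajectory of duration at most $f$ that starts and ends in $\mathcal S$. Each UAV flies a sequence of sorties, finitely many in any bounded interval. A sortie starts where the previous one ended, and at least $c\ge0$ time units later. During a sortie, the UAV serves the closed disc of radius $r$ around its position. As in~\cite{ACM}, acceleration and collisions are not modelled.

\paragraph{The region} We write $|E|$ for the area of a set $E$, and $E^{+d}$ for its closed $d$-neighbourhood. The region $\Omega$ is compact, with $|\Omega|=A>0$ and $|\partial\Omega|=0$. We assume that $R=\max_\Omega g$ satisfies $2R<f$.

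\begin{PASproblem}
Find the least number $M=M(r)$ of UAVs that can be scheduled so that, from some time on, every point of $\Omega$ is served at every instant.
\end{PASproblem}

Throughout, $\Omega$, $\mathcal S$, $f$ and $c$ are fixed, $r$ is small, and implied constants may depend on the fixed data. We describe schedules for all $t\in\R$. Keeping only the sorties that start at times $t\ge0$ gives service after time $f$.

We repeatedly use the \emph{rotation rule} of~\cite{ACM}: if sorties that return to the same RS leave it every $x$ time units, then $\lceil (f+c)/x\rceil$ UAVs can fly them in cyclic order. A \emph{post} is a fixed point that is occupied at all times. By the rotation rule with $x=f-2R-2r$, a post in $\Omega^{+r}$ needs at most $C_0$ dedicated UAVs, where $C_0$ depends only on $f$, $c$ and $R$.

Let $\cov_r(E)$ be the least number of discs of radius $r$ that cover $E$. Put $N=\cov_r(\Omega)$ and $\theta=2/(3\sqrt3)$. Fejes T\'oth's theorem~\cite[Ch.~III]{FT} states that every convex polygon $Q$ with at most six sides satisfies
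\begin{equation}
\cov_r(Q)\ge\theta|Q|/r^2 .
\label{eq:FT}
\end{equation}

\begin{lemma}
\label{l:static}
A Borel subset $E$ of a square $Q$ can be covered by at most $\theta|E^{+2r}|/r^2$ discs with centres in $E^{+r}$. Moreover,
\[
r^2\cov_r(E)\ge\theta\big(|E|-|(\partial E\cup\partial Q)^{+2r}|\big).
\]
In particular, $r^2N\to\theta A$.
\end{lemma}
\begin{proof}
Tile the plane by regular hexagons of circumradius $r$, which have area $r^2/\theta$. Those that meet $E$ lie in $E^{+2r}$, and their circumscribed discs cover $E$. For the inequality, apply this to $Q\setminus E$ and use~\eqref{eq:FT} with $\cov_r(Q)\le\cov_r(E)+\cov_r(Q\setminus E)$.
\end{proof}

\section{Circular Scenarios}
\label{s:disc}

In this section, $\Omega$ is the disc of radius $R$ around a single RS at the origin. We define the \emph{Corridor Rotating Recharge} (\textsc{CoRR}) algorithm, bound its fleet, and then prove a matching lower bound.

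\subsection{The \textsc{CoRR} algorithm}

The idea is to run many copies of \textsc{HoRR}, all with launch interval $\sqrt3\,r$, and to lay their flight lanes side by side. The travelling UAVs then form moving hexagonal coverings, and no posts are needed below them. The lengths of the lanes are set by
\begin{equation}
u(x)=\frac{R^2-x^2}{f-2x},\qquad a=\frac{f-\sqrt{f^2-4R^2}}2 .
\label{eq:u}
\end{equation}
We have $a(f-a)=R^2$. Hence $0<a<R$, $u(a)=a$ and $a=R^2F(\omega)/f$. Differentiation gives
\begin{equation}
-(f-2x)\,u'(x)=2\,(x-u(x)).
\label{eq:ode}
\end{equation}
Since $x-u(x)=(x(f-x)-R^2)/(f-2x)>0$ on $(a,R]$, the function $u$ decreases strictly from $a$ to $0$ on $[a,R]$.

The code is given in Algorithm~\ref{a:corr}. The integers $p_j$ and the timing of the flights are specified in the next proof.

\begin{algorithm}[t]
\caption{\emph{Corridor Rotating Recharge} (\textsc{CoRR})}
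\label{a:corr}
\begin{algorithmic}[1]
\REQUIRE $R$, $f$, $c$, $r$.
\STATE Set $m=\lceil\sqrt{R/r}\,\rceil$, $\tau=\tan(\pi/m)$, $\Delta=3r/2$ and $n=\lceil\tau a/\Delta\rceil$.
\STATE Cover $\Omega$ by $m$ rotated copies of the triangle $\{0\le x\le R,\ |y|\le\tau x\}$. Do the following in each copy.
\STATE Set $s_0=R$, $s_n=a$ and $s_{n+1}=0$. For $0<j<n$, define $s_j\in(a,R)$ by $\tau u(s_j)=j\Delta$.
\STATE For $1\le j\le n$, let $y_j=j\Delta-r$. The $j$-th outbound and inbound lanes are $[-r,s_j+r]\times\{y_j\}$ and $[-r,s_j+r]\times\{-y_j\}$. Both are flown at full speed.
\STATE For $1\le j\le n+1$, use Lemma~\ref{l:static} to place posts covering $X_j=\{s_j\le x\le s_{j-1},\ j\Delta-2r\le|y|\le\tau x\}$.
\STATE For $1\le j\le n$, select $p_j$ posts of $X_j$. Every $\sqrt3\,r$ time units, send a UAV through outbound lane $j$ to the next selected post in cyclic order. It stays there for $\sqrt3\,r\,p_j$ and returns through inbound lane $j$.
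\STATE Give dedicated UAVs to all other posts.
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{th:corr}
For a disc with a central RS and sufficiently small $r$, \textsc{CoRR} provides persistent service with at most $\theta\pi a(f+c)/r^2+O(r^{-3/2})$ UAVs.
\end{theorem}
\begin{proof}
Put $\ell_j=s_{j-1}-s_j$ for $1\le j\le n$. We have $\tau=\Theta(\sqrt r)$, so $\Delta/\tau\to0$. As the inverse of $u$ is uniformly continuous, $\max_j\ell_j\to0$.

\emph{Timing.} Choose the launch times so that, at time $t$, the UAVs in outbound lane $j$ have their abscissae in $t+\sqrt3\,r(\Z+j/2)$. The flights that connect lanes $j$ with the RS and with the posts of $X_j$ have length $O(\ell_j+\tau)$. By flying more slowly where necessary, give all flights to these posts one common duration, and all flights from them another. Lengthen the latter by less than $\sqrt3\,r$, so that the inbound abscissae lie in $-t+\sqrt3\,r(\Z+j/2)$.

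Each UAV now leaves its post when its successor arrives. Its sortie lasts at most $2s_j+C(\ell_j+\tau)+\sqrt3\,r\,p_j$, for a constant $C$. We take $p_j$ to be the smaller of the number of posts of $X_j$ and
\begin{equation}
\Big\lfloor\frac{f-2s_j-C(\ell_j+\tau)}{\sqrt3\,r}\Big\rfloor ,
\label{eq:pj}
\end{equation}
which is positive for small $r$. Then every sortie lasts at most $f$.

\emph{Coverage.} An infinite row of UAVs with spacing $\sqrt3\,r$ serves all points within $r/2$ of its line. The strip between two consecutive rows with the same direction is tiled by equilateral triangles of circumradius $r$, so it is served too. A point is served only by UAVs whose abscissae are within $r$ of its own. Hence lanes $1,\dots,j$ always serve
\[
\{0\le x\le s_j,\ |y|\le j\Delta-r/2\}.
\]
As $(j-1)\Delta-r/2=j\Delta-2r$, the rest of the triangle lies in $X_1\cup\dots\cup X_{n+1}$ and is served by posts.

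\emph{Fleet size.} For $j\le n$ and $s_j\le x\le s_{j-1}$, we have $\tau u(x)\le j\Delta$. By~\eqref{eq:ode},
\begin{align*}
|X_j|&\le\int_{s_j}^{s_{j-1}}2\big(\tau x-\tau u(x)+2r\big)\,dx\\
&=4r\ell_j-\int_{s_j}^{s_{j-1}}(f-2x)\,\tau u'(x)\,dx\\
&\le4r\ell_j+(f-2s_j)\Delta .
\end{align*}
The set $X_j$ consists of two convex pieces of perimeter $O(\ell_j+\tau)$, and $\theta\Delta/r^2=1/(\sqrt3\,r)$. By Lemma~\ref{l:static}, it has at most
\[
\frac{f-2s_j}{\sqrt3\,r}+O\Big(\frac{\ell_j+\tau}r\Big)
\]
posts. By~\eqref{eq:pj}, only $O((\ell_j+\tau)/r)$ of them need dedicated UAVs. The set $X_{n+1}$ lies in two rectangles of size $a\times r/2$, so it has $O(1/r)$ posts. Since $\sum_j\ell_j\le R$ and $n\tau=O(1)$, each triangle has $O(1/r)$ dedicated UAVs. The whole fleet is thus at most
\[
mn\Big\lceil\frac{f+c}{\sqrt3\,r}\Big\rceil+O(m/r).
\]
Finally, $m\tau=\pi+O(r)$ gives $mn=\pi a/\Delta+O(r^{-1/2})$, and the theorem follows.
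\end{proof}

\subsection{Optimality of the \textsc{CoRR} algorithm}

\begin{theorem}
\label{th:disclb}
For a disc with a central RS, $M\ge\theta\pi a(f+c)/r^2-O(1/r)$.
\end{theorem}
\begin{proof}
Call a UAV \emph{far} when it is at distance at least $a$ from the RS. Only far UAVs can serve the annulus with radii $a+r$ and $R$. By Lemma~\ref{l:static}, at least $\theta\pi(R^2-a^2)/r^2-O(1/r)$ UAVs are far at each instant of service.

A sortie of duration $T\le f$ is far for at most $\max\{T-2a,0\}$ time units, and it occupies its UAV for $T+c$. In the long run, each UAV is therefore far for a fraction at most $(f-2a)/(f+c)$ of the time. The claim follows because $(R^2-a^2)/(f-2a)=a$.
\end{proof}

Lemma~\ref{l:static} gives $N=\theta\pi R^2/r^2+O(1/r)$ for a disc, so the two theorems combine as follows.

\begin{corollary}
\label{cor:disc}
For a disc with a central RS, $M=(1+c/f)F(\omega)N+O(N^{3/4})$, and \textsc{CoRR} uses $M+O(N^{3/4})$ UAVs.
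\end{corollary}

\section{Arbitrary Scenarios: Lower Bound and Covering Cost}
\label{s:cost}

We now return to general $\Omega$ and $\mathcal S$. We first bound the fleet from below by a relaxation that keeps only time averages. Then we evaluate that relaxation.

\subsection{Lower bound}

\begin{definition}
A \emph{route} is a $1$-Lipschitz map $\beta:[0,f/2]\to\R^2$ with $\beta(0)\in\mathcal S$, to be flown out and back. Routes form a compact space $\Gamma$ in the uniform metric. A \emph{plan} is a finite Borel measure $\nu$ on $\Gamma$. Its \emph{rate} is $\nu(\Gamma)$, and its \emph{occupancy} is the measure
\[
\mu_\nu(E)=2\int_\Gamma\int_0^{f/2}\mathbf 1_E(\beta(t))\,dt\,d\nu(\beta).
\]
The plan is \emph{feasible} if $\mu_\nu(E)\ge|E\cap\Omega|$ for all Borel sets $E$. We denote by $\Phi$ the least rate of a feasible plan.
\end{definition}

One feasible plan flies straight to each $x\in\Omega$, at rate $dx/(f-2g(x))$, and stays there. The least rate is attained, because $\Gamma$ is compact and feasibility is preserved by weak limits.

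\begin{theorem}
\label{th:lb}
In every scenario, $\liminf_{r\to0}r^2M\ge\theta(f+c)\Phi$.
\end{theorem}
\begin{proof}
Take an optimal schedule and a window of length $H=1/r$ during which $\Omega$ is served. Consider a sortie that meets the window, and let $T$ be its duration. Slow it down to duration $f$. Its first half and its reversed second half are routes. Give each the mass $r^2T/(2f\theta H)$, and let $\nu_r$ be the sum over all such sorties.

Then $\mu_{\nu_r}(E)$ is $r^2/(\theta H)$ times the total time that the original sorties spend in $E$. So~\eqref{eq:FT} gives
\begin{equation}
\mu_{\nu_r}(Q^{+d})\ge|Q|
\label{eq:sq}
\end{equation}
for every closed square $Q\subset\Omega$ and every $d\ge r$. Since $T/f\le(T+c)/(f+c)$, we also have
\[
\nu_r(\Gamma)\le\frac{r^2M}{\theta(f+c)}\cdot\frac{H+2f+c}{H}.
\]

The quantity $r^2M$ is bounded, since $\Omega$ can be served by posts. Choose a sequence of radii along which it tends to its lower limit and $\nu_r$ converges weakly to a plan $\nu$. The occupancies converge weakly as well. As $Q^{+d}$ is closed, \eqref{eq:sq} holds for $\mu_\nu$ and all $d>0$. Thus $\mu_\nu$ dominates area on the open squares in $\Omega$. By dyadic decomposition and outer regularity, it does so on all Borel subsets of the interior of $\Omega$. Since $|\partial\Omega|=0$, the plan $\nu$ is feasible, and $\nu(\Gamma)\ge\Phi$.
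\end{proof}

\subsection{Covering cost}

Section~\ref{s:berr} will show that Theorem~\ref{th:lb} is tight, so that $M/N\to(1+c/f)\cdot f\Phi/A$. The first factor is the cost of the time spent on the ground, and $f\Phi/A$ is the cost of travel.

To evaluate the latter, we use the \emph{radial plan of length $\varrho$}, where $0<\varrho<f/2$. Define $u_\varrho$ and $a_\varrho$ by~\eqref{eq:u}, with $\varrho$ in place of $R$. In a sector of angle $d\phi$ at an RS, send routes straight to distance $x\in[a_\varrho,\varrho]$ at full speed, at rate $-\frac12u_\varrho'(x)\,dx\,d\phi$, and let them stay there.

The routes that pass beyond such a distance $x$ have rate $\frac12u_\varrho(x)\,d\phi$, so travel contributes the occupancy $u_\varrho(x)\,dx\,d\phi$. By~\eqref{eq:ode}, the routes that stop there contribute $(x-u_\varrho(x))\,dx\,d\phi$. The sum is exactly the area element $x\,dx\,d\phi$. For $x<a_\varrho$, the occupancy is $a_\varrho\,dx\,d\phi$, which is larger. The total rate is
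\begin{equation}
\tfrac12a_\varrho\,d\phi=\frac{F(2\varrho/f)}f\cdot\tfrac12\varrho^2\,d\phi .
\label{eq:radial}
\end{equation}

\begin{theorem}
\label{th:bounds}
In every scenario, $f\Phi/A\ge F(\omega_*)$. If $\Omega$ is convex and contains $\mathcal S$, then also $f\Phi/A\le F(\omega)<2$.
\end{theorem}
\begin{proof}
Let $R_*=\sqrt{A/(k\pi)}\le R$ and $a_*=a_{R_*}$. Every route spends at most $f/2-a_*$ time units in $\{g\ge a_*\}$. The part of $\Omega$ in this set has area at least $A-k\pi a_*^2$. Hence
\begin{equation}
\Phi\ge\frac{k\pi(R_*^2-a_*^2)}{f-2a_*}=k\pi a_*=\frac{A\,F(\omega_*)}f .
\label{eq:area}
\end{equation}
For the upper bound, divide $\Omega$ into the Voronoi cells of the stations. Each cell is convex and contains its station. In each direction $\phi$, it extends to some distance $\varrho(\phi)\le R$. Use the radial plan of that length, and integrate~\eqref{eq:radial}, noting that $F$ is increasing.
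\end{proof}

For fixed locations, unequal distances can only increase the fleet in comparison with equal distances of the same mean~\cite[Thm.~5]{ACM}. One might similarly expect a region to cost more than $k$ equal discs of the same total area, each centred at its own RS. With long-lasting batteries, it costs the same.

\begin{theorem}[Area law]
\label{th:area}
Let $\Omega$ be the closure of a bounded connected Lipschitz domain that contains $\mathcal S$. There is $f_0=f_0(\Omega,\mathcal S)$ such that, for all $f\ge f_0$,
\[
\Phi=\frac{A\,F(\omega_*)}f=\frac{2A}{f+\sqrt{f^2-4A/(k\pi)}} .
\]
\end{theorem}
\begin{proof}
By~\eqref{eq:area}, it suffices to construct a feasible plan of rate $k\pi a_*$. Fix $b>0$ so that the closed discs of radius $2b$ around the stations are disjoint and interior to $\Omega$. Let $U$ be the set of interior points of $\Omega$ with $g>b$.

Lemma~\ref{l:routing} in Appendix~\ref{app:routing} provides constants $\Lambda$ and $C$, independent of $f$, and a random path $P_x$ from $\mathcal S$ to each $x\in U$, with these properties:
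\begin{enumerate}
\item[(P1)] $P_x$ has length at most $\Lambda$.
\item[(P2)] $P_x$ leaves a uniformly random RS in a uniformly random direction, goes straight to $U$, and then stays in $U$.
\item[(P3)] If $m_x(E)$ is the expected length of $P_x$ within $E\subset U$, then $\int_Um_x(E)\,dx\le C|E|$.
\end{enumerate}
Take $f$ so large that $f>2\Lambda+2C$ and $a_*<b$. The latter is possible because $a_*\le2R_*^2/f$. Let $L(x)$ be the expected length of $P_x$.

Given a measurable $h:U\to[0,1]$, send routes along $P_x$ at full speed, at rate $h(x)\,dx/(f-2L(x))$, and let them stay at $x$. The time spent at the destinations gives occupancy density $h$. The time spent travelling in $U$ gives a density $\mathcal Th$, defined by
\[
\int_E\mathcal Th=\int_U\frac{2h(x)}{f-2L(x)}\,m_x(E)\,dx .
\]
By (P3), $\mathcal T$ is a positive linear operator on $L^\infty(U)$, of norm at most $2C/(f-2\Lambda)<1$. So $h\mapsto1-\mathcal Th$ is a contraction of $\{0\le h\le1\}$ into itself. Its fixed point yields a plan whose occupancy density is exactly $1$ on $U$.

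By (P2), each route of this plan spends exactly $f/2-b$ time units in $U$. Its rate is therefore
\[
\frac{|U|}{f-2b}=\frac{k\pi(R_*^2-b^2)}{f-2b}=k\pi\,u_{R_*}(b).
\]
Again by (P2), this rate is spread uniformly, with $\frac12u_{R_*}(b)\,d\phi$ at each RS. Within distance $b$ of the stations, these routes thus have the same occupancy as the routes of the radial plan of length $R_*$ that go beyond distance $b$.

Add the remaining routes of that radial plan, which stop at distances in $[a_*,b]$, at every RS and in every direction. The discs of radius $b$ then have occupancy density at least $1$. The resulting plan is feasible and has rate $k\pi u_{R_*}(a_*)=k\pi a_*$.
\end{proof}

\section{Arbitrary Scenarios: the \textsc{BeRR} Algorithm}
\label{s:berr}

In this section, we turn an optimal plan into a schedule. The method of Section~\ref{s:disc} no longer suffices. A plan may send several streams of UAVs across the same place in different directions, each too sparse to serve it, and none with time to spare for a detour. We first give a routine that lets such streams serve the plane together. Then we apply it to the cells of a partition.

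\subsection{The \textsc{Weave} routine}
\label{ss:weave}

Here the service radius is $1$. A \emph{stream} is a translate of a planar lattice that moves with constant velocity. Its density is the number of points per unit area.

\begin{lemma}
\label{l:weave}
Consider streams $Z_j+v_jt$, for $1\le j\le K$, with $|v_j|\le1$ and with densities $\rho_j$ whose sum $\rho$ exceeds $\theta$. For every $\epsilon>0$, there are a constant $D$ and $\epsilon$-Lipschitz offsets $e_{j,z}:\R\to\R^2$, bounded by $D$, such that the unit discs centred at
\[
z+v_jt+e_{j,z}(t),\qquad 1\le j\le K,\ z\in Z_j,
\]
cover the plane for all $t$. The same $D$ works for all translates of the sets $Z_j$.
\end{lemma}
\begin{proof}
We proceed in four steps.

\emph{1) Owners.} Let $q_j=\rho_j/(\rho_1+\dots+\rho_j)$, so that
\begin{equation}
q_j\prod_{l>j}(1-q_l)=\rho_j/\rho .
\label{eq:q}
\end{equation}
For $1\le i<j$, choose a unit vector $n_{ij}$ orthogonal to $v_i-v_j$, and define the stripes
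\[
B_{ij}=\{y:\ n_{ij}\cdot y\in b_j(\Z+[0,q_j))\}.
\]
The periods $b_j$ are chosen below. The stripes look the same from both streams: $x-v_it\in B_{ij}$ if and only if $x-v_jt\in B_{ij}$. Put also $B_{01}=\R^2$.

For a point $x$ and a time $t$, set $o_0=0$. Given $o_{j-1}=i$, set $o_j=j$ if $x-v_jt\in B_{ij}$, and $o_j=i$ otherwise. We call $o_K(x,t)$ the \emph{owner} of $(x,t)$. If the owner is $j$ and $o_{j-1}(x,t)=i$, then
\begin{equation}
x-v_jt\in E_{ij}:=B_{ij}\setminus\bigcup_{l>j}B_{jl}.
\label{eq:E}
\end{equation}
So, in its own frame, each stream has only finitely many static patterns to cover.

\emph{2) Scales.} For $E\subset\R^2$, let
\[
\kappa(E)=\limsup_{d\to\infty}\ \sup_Q\ \cov_1(E\cap Q)/d^2,
\]
where $Q$ ranges over the axis-parallel squares of side $d$. This quantity is subadditive, and $\kappa(E)\le\theta$ by Lemma~\ref{l:static}. Let $B$ be a family of parallel stripes of period $b$ and width $qb$. For any $\eta>0$,
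\begin{equation}
\kappa(E\cap B)\le q\,\kappa(E)+\eta\quad\text{if } b\ge b_0(E,\eta).
\label{eq:stripe}
\end{equation}
Indeed, fix $d$ such that $\cov_1(E\cap Q)\le(\kappa(E)+\eta/2)d^2$ for all these squares, and tile the plane by them. The tiles that meet $B$ lie in stripes of width $qb+2\sqrt2\,d$. Hence $\kappa(E\cap B)\le(q+2\sqrt2\,d/b)(\kappa(E)+\eta/2)$, which gives~\eqref{eq:stripe}.

Fix $\eta>0$ with $\theta\rho_j/\rho+(K+1)\eta<\rho_j$ for all $j$. We choose periods $b_j$ and side lengths $d_j$ in the order $b_K,d_K,b_{K-1},d_{K-1},\dots,d_1$. Put
\[
T_j=\sqrt2\,d_j/\epsilon,\qquad w_j=\max_{l>j}\,(d_l+4T_l),
\]
with $w_K=0$. Let $G_j=\bigcup_{1\le i<j}(\partial B_{ij})^{+w_j}$.

When $b_j$ is chosen, $w_j$ is already fixed. The set $G_j$ consists of $2(j-1)$ families of stripes of width $2w_j$, so $\kappa(G_j)\le\eta$ for large $b_j$. We also take $b_j\ge b_0(E,\eta)$ for each of the already fixed sets $E=\R^2\setminus\bigcup_{l>j}B_{il}$, where $1\le i\le j$. Repeated use of~\eqref{eq:stripe}, together with~\eqref{eq:q}, then gives $\kappa(E_{ij})\le\theta\rho_j/\rho+K\eta$.

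It follows that $\kappa(E_{ij})+\kappa(G_j)<\rho_j$. We can therefore choose $d_j$ so large that every half-open axis-parallel square $Q$ of side $d_j$ contains at least
\begin{equation}
\cov_1(G_j\cap Q)+\max_i\cov_1(E_{ij}\cap Q)
\label{eq:count}
\end{equation}
points of any translate of $Z_j$.

\emph{3) Motion.} Tile the frame of stream $j$ by such squares. The UAVs of a tile $Q$ will stay in its closure, so we can take $D=\sqrt2\max_jd_j$. Projecting centres onto the closure of $Q$ preserves a covering of any subset of $Q$. By~\eqref{eq:count}, we can split the UAVs of the tile into \emph{guards}, which permanently cover $G_j\cap Q$, and \emph{workers}. For each $i$, the workers have a formation that covers $E_{ij}\cap Q$.

Let $z_Q$ be the centre of $Q$. At each time $t'\in T_j\Z$, the tile reads the index $i=o_{j-1}(z_Q+v_jt',t')$. During the next $T_j$ time units, its workers move linearly to their positions in formation $i$. They stay still if they are already there. Their speed in the frame is at most $\sqrt2\,d_j/T_j=\epsilon$.

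\emph{4) Coverage.} Let $(x,t)$ have owner $j$. Put $i=o_{j-1}(x,t)$, and let $Q$ be the tile of stream $j$ that contains $x-v_jt$. If the last two readings of $Q$ were both $i$, its workers are in formation $i$, and they serve $x$ by~\eqref{eq:E}.

Otherwise, there is a time $t'$ with $|t-t'|\le2T_j$ such that $x'=z_Q+v_jt'$ satisfies $o_{j-1}(x',t')\ne i$. Let $l$ be the least index with $o_l(x,t)\ne o_l(x',t')$, so that $2\le l<j$. Let $h$ be the common value of $o_{l-1}$. Exactly one of the points $x-v_lt$ and $x'-v_lt'$ lies in $B_{hl}$. Their distance is
\[
|(x-v_jt-z_Q)+(v_j-v_l)(t-t')|\le d_j+4T_j\le w_l .
\]
Hence $x-v_lt\in G_l$, and a guard of stream $l$ serves $x$.
\end{proof}

We call this construction the \textsc{Weave} routine.

\subsection{The \textsc{BeRR} algorithm}

To apply \textsc{Weave}, we replace a plan by finitely many streams. A \emph{belt} consists of a piecewise linear trajectory $\alpha$, a width $\delta>0$ and a rate $\lambda>0$. The velocity $v$ of each leg of $\alpha$ must have a vertical component $v^{y}\ne0$. The belt sends traffic along the translates $\alpha+(\sigma,0)$, with total rate $\lambda$ spread uniformly over $\sigma\in[0,\delta]$. Each leg sweeps a parallelogram, on which it has the constant occupancy density $\lambda/(\delta|v^{y}|)$.

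\begin{lemma}
\label{l:belts}
For every $\eta>0$, there are $\epsilon>0$ and finitely many belts, of total rate at most $\Phi+\eta$, such that:
\begin{enumerate}
\item[(a)] all speeds are at most $1-2\epsilon$;
\item[(b)] each translate $\alpha+(\sigma,0)$ extends to a sortie that starts and ends at the same RS;
\item[(c)] the total occupancy density exceeds $1$ on $\Omega$, except on a set of area at most $\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Call $\int_\Omega\max\{1-\psi,0\}$ the \emph{deficit} of a density $\psi$. Take an optimal plan and a small $\zeta>0$. Stop all routes at time $(1-2\zeta)f/2$, which removes occupancy of total mass $2\zeta f\Phi$. Next, translate them by a uniformly random vector in $[0,\delta]^2$. This convolves the occupancy with the uniform density $\varphi_\delta$ on that square. Since $\varphi_\delta*\mathbf 1_\Omega\to\mathbf 1_\Omega$ in $L^1$, we can fix $\delta\le\zeta f/4$ so that the deficit is less than $3\zeta f\Phi$.

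A route $\beta$ contributes the density
\[
\psi_\beta=2\int_0^{(1-2\zeta)f/2}\varphi_\delta(\,\cdot-\beta(t))\,dt,
\]
and $\beta\mapsto\psi_\beta$ is continuous into $L^1$. Piecewise linear routes with nonzero vertical velocities are dense in the compact space $\Gamma$. So we can move all the mass of the plan onto finitely many of them, with an arbitrarily small change in $L^1$.

For such a route, flown out and back, $\psi_\beta$ is an average of vertical translates of the density of one belt. Translation is continuous in $L^1$, so a finite average approximates it arbitrarily well. We obtain finitely many belts, with total rate $\Phi$ and deficit less than $3\zeta f\Phi$.

Now multiply all speeds by $1-\zeta$. This only increases the density, and it gives (a) with $\epsilon=\zeta/2$. The outward flight lasts $\frac{1-2\zeta}{1-\zeta}\cdot\frac f2\le(1-\zeta)\frac f2$. It starts within $\sqrt2\,\delta\le\zeta f/2$ of an RS, which gives (b). Finally, multiply all rates by $1+\sqrt\zeta$. By Markov's inequality, the part of $\Omega$ where the density is at most $1$ has area $O(\sqrt\zeta)$. It remains to take $\zeta$ small enough.
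\end{proof}

\begin{algorithm}[t]
\caption{\emph{Belt Rotating Recharge} (\textsc{BeRR})}
\label{a:berr}
\begin{algorithmic}[1]
\REQUIRE $\Omega$, $\mathcal S$, $f$, $c$, $r$, and the belts of Lemma~\ref{l:belts}.
\STATE For each belt and each $\sigma\in r\Z\cap[0,\delta]$, start a UAV on the nominal trajectory $\alpha+(\sigma,0)$ at every multiple of $r\delta/(\theta\lambda)$.
\STATE Let $\mathcal L$ be the union of the lines that contain the sides of all parallelograms. Call a component of $\R^2\setminus\mathcal L$ a \emph{good cell} if its total occupancy density exceeds $1$.
\STATE In each good cell, add the offsets given by \textsc{Weave}, damped near $\mathcal L$ as in~\eqref{eq:damp}.
\STATE Serve by posts the points of $\Omega$ that are outside the good cells or within $(1+D+D/\epsilon)r$ of $\mathcal L$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{a:berr} combines the two lemmas and yields our main result.

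\begin{theorem}
\label{th:main}
Let $\Omega$ be compact, with area $A>0$ and $|\partial\Omega|=0$. Let $\mathcal S$ be finite, and assume $2R<f$. Then
\[
\lim_{r\to0}\frac MN=\frac{(f+c)\,\Phi}A .
\]
\end{theorem}
\begin{proof}
Fix $\eta>0$ and run \textsc{BeRR}. By Theorem~\ref{th:lb} and Lemma~\ref{l:static}, it suffices to show that the schedule is valid and to bound its fleet.

Consider a leg with velocity $v$. The nominal positions of the UAVs on it are exactly the points of a stream that lie in its parallelogram. The lattice of this stream is generated by $(r,0)$ and $r\delta v/(\theta\lambda)$, so its density is $\theta r^{-2}\lambda/(\delta|v^{y}|)$.

Each cell is contained in, or disjoint from, each parallelogram. Measure space and time in units of $r$. The streams that cross a good cell then have total density greater than $\theta$, and their lattices do not depend on $r$, up to translation. There are finitely many cells, so Lemma~\ref{l:weave} applies to all the good ones with a single constant $D$, independent of $r$. In the original units, the offsets are $\epsilon$-Lipschitz and bounded by $Dr$.

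A UAV whose nominal position $p(t)$ is in a good cell, where it has offset $e(t)$, flies at
\begin{equation}
p(t)+\min\Big\{1,\frac{\epsilon\,\dist(p(t),\mathcal L)}{Dr}\Big\}\,e(t).
\label{eq:damp}
\end{equation}
At all other times it follows its nominal sortie. The ends of all legs lie on $\mathcal L$, so the resulting trajectory is continuous. Its speed in a good cell is at most $(1-2\epsilon)+\epsilon+\epsilon=1$. Its duration is unchanged, so it is a sortie.

Let $x$ lie in a good cell, farther than $(1+D+D/\epsilon)r$ from $\mathcal L$. At any time, Lemma~\ref{l:weave} gives a stream point whose displaced disc contains $x$. Its nominal position is within $(1+D)r$ of $x$. It is therefore in the same cell, it corresponds to an actual UAV, and its offset is not damped. So $x$ is always served.

The other points of $\Omega$ are served by posts. Those outside the good cells form a compact set of area at most $\eta$, independent of $r$. The rest lie within $O(r)$ of finitely many lines. By Lemma~\ref{l:static}, at most $\theta(\eta+o(1))/r^2$ posts are needed, each with at most $C_0$ UAVs.

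By the rotation rule, a belt uses at most
\[
\Big(\frac\delta r+1\Big)\Big\lceil\frac{(f+c)\theta\lambda}{r\delta}\Big\rceil=\frac{\theta(f+c)\lambda+o(1)}{r^2}
\]
UAVs. Hence $\limsup_{r\to0}r^2M\le\theta(f+c)(\Phi+\eta)+\theta C_0\eta$. Letting $\eta\to0$ completes the proof.
\end{proof}

\section{Numerical Analysis}
\label{s:num}

\subsection{Effect of overhead}

Assume that there is one RS, and compare with service from fixed locations whose discs cover $\Omega$. By~\eqref{eq:FT}, at least $\theta|Q|/r^2$ of the locations lie within $r$ of each square $Q\subset\Omega$. Apply this to small disjoint closed squares that nearly fill $\Omega$. However the locations are chosen, \eqref{eq:ACM} then gives
\[
\liminf_{r\to0}\frac{M_{LB}}N\ge\frac{f+c}A\int_\Omega\frac{dx}{f-2g(x)} .
\]
For a disc with a central RS, the right side is $(1+c/f)J(\omega)$, where
\[
J(\omega)=\frac2{\omega^2}\Big(\ln\frac1{1-\omega}-\omega\Big).
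\]

\begin{table}[t]
\caption{Limiting cost of travel on a disc with a central RS}
\label{t:cost}
\centering
\setlength{\tabcolsep}{3.5pt}
\begin{tabular}{lcccccc}
\hline
$\omega=2R/f$ & $0.1$ & $1/3$ & $0.5$ & $0.75$ & $0.9$ & $\to1$\\
\hline
Fixed locations, $J$ & 1.072 & 1.298 & 1.545 & 2.262 & 3.463 & $\infty$\\
Serving in flight, $F$ & 1.003 & 1.029 & 1.072 & 1.204 & 1.393 & 2\\
\hline
\end{tabular}
\end{table}

Table~\ref{t:cost} evaluates $J$ and $F$. The setting of~\cite{ACM} has $f=45$~min, $c=15$~s and a mean displacement time of $5$~min. On a disc, this means $R=7.5$~min and $\omega=1/3$. The limiting ratio of backup UAVs to $N$ is then bounded below by about $30.6\%$ for fixed locations, while it is about $3.5\%$ for \textsc{CoRR}.

The threshold $f_0$ obtained in Theorem~\ref{th:area} is large, and we have not optimized it. For convex regions, Theorem~\ref{th:bounds} already confines the cost at ordinary battery lives. For example, a square with a central RS and $\omega=1/3$ has $1.018\le f\Phi/A\le1.030$.

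\subsection{Computing $\Phi$}

For other polygons, $\Phi$ can be approximated by a flow in a time-expanded network~\cite{FF}. Given $n\ge2$, put $t_n=f/(2n)$. Consider the walks $p_0,\dots,p_{n-1}$ in the grid $(t_n/n)\Z^2$ with
\[
g(p_0)\le t_n/n,\qquad |p_{i+1}-p_i|\le(1+2/n)\,t_n .
\]
They are the paths through a finite network with $n$ layers. Each unit of flow through a node $(p,i)$ creates a supply of $2t_n$ at $p$. Tile the plane by squares $Q$ of side $t_n$. Each has demand $|Q\cap\Omega|$, and the supply at $p$ may be divided among the squares within distance $2t_n$ of $p$. Let $\Phi_n$ be the least value of a flow that meets all demands. This is a linear program whose size is polynomial in $n$.

\begin{theorem}
\label{th:lp}
If $\Omega$ is a polygon, then $\Phi_n\le\Phi\le\Phi_n+O(n^{-1/2})$.
\end{theorem}

The proof is in Appendix~\ref{app:lp}.

\section{Conclusions}
\label{s:concl}

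We have determined the leading term of the minimum fleet for persistent service of a planar region, when UAVs serve in flight and their service radius is small. It equals the value of a time-averaged relaxation. We solved that relaxation for discs with a central station at every feasible battery life, and for connected Lipschitz regions with interior stations at long battery lives. In both cases, the only travel loss is the crowding of UAVs in a disc around each station. The true order of the error term, a convergence rate for general regions, and the least battery life at which the area law holds remain open.

\appendices

\section{Paths with Bounded Congestion}
\label{app:routing}

\begin{lemma}
\label{l:routing}
With $\Omega$, $b$ and $U$ as in the proof of Theorem~\ref{th:area}, there are random paths $P_x$, measurable in $x\in U$, that satisfy (P1)--(P3).
\end{lemma}
\begin{proof}
The set $U$ is again a bounded connected Lipschitz domain. It therefore satisfies the cone condition~\cite[Ch.~4]{AF}: each of its points is the vertex of a convex circular sector in $U$, of fixed size and shape. Every such sector contains a small closed disc, of fixed radius, centred at a point of a fixed fine grid. So there is a finite family $\mathcal D$ of discs such that, for each $x\in U$, the convex hull of $x$ and some member of $\mathcal D$ lies in $U$. Let $D(x)$ be the first such member.

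Call two discs adjacent if the convex hull of their union lies in $U$. As $U$ is open and connected, adding finitely many small discs along paths in $U$ makes the adjacency graph of $\mathcal D$ connected.

Choose, independently, a uniform point $y$ in the union of annuli $\{b<g<2b\}$ and a uniform point $z_D$ in each $D\in\mathcal D$. The polygonal path $P_x$ goes from the RS nearest to $y$ to the point $y$. It then visits the points $z_D$ along a fixed simple path from $D(y)$ to $D(x)$ in the adjacency graph, and it ends at $x$. Properties (P1) and (P2) hold by construction.

For (P3), let $x$ be uniform in $U$ and independent of the other points. The expected length measure of the first segment has density at most $1/(2\pi b)$ in $U$. Every other segment joins two of the finitely many independent points $x$, $y$ and $z_D$, whose densities are bounded by some constant $B$.

For two such points $z,z'$ and $t\in[0,1]$, the point $(1-t)z+tz'$ has density at most $4B$, because one coefficient is at least $1/2$. The expected length measure of their segment thus has density at most $4B\operatorname{diam}\Omega$. Summing over all pairs and multiplying by $|U|$ gives (P3).
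\end{proof}

\section{Proof of Theorem~\ref{th:lp}}
\label{app:lp}

Given a route $\beta$, let $p_i$ be a grid point nearest to $\beta(it_n)$. This is an admissible walk, and $\beta$ stays within $2t_n$ of $p_i$ during $[it_n,(i+1)t_n]$. So every feasible plan yields a flow of the same value that meets all demands. Hence $\Phi_n\le\Phi$.

Conversely, decompose an optimal flow into walks. For a walk that starts near $s\in\mathcal S$, interpolate the points $s+(p_i-p_0)/(1+2/n)$ linearly at the times $it_n$, and stay at the last one. This is a route, and it remains within $O(1/n)$ of $p_i$ during $[it_n,(i+1)t_n]$. We get a plan of rate $\Phi_n$. Its occupancy dominates a measure obtained from area on $\Omega$ by moving mass a distance $O(1/n)$.

Put $\delta=n^{-1/2}$, and translate the routes by a uniformly random vector in the disc of radius $\delta$. At each point of $\Omega$ farther than $\delta$ from $\partial\Omega$, the occupancy density becomes at least $(\delta-O(1/n))^2/\delta^2=1-O(\delta)$. The rest of the polygon has area $O(\delta)$.

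Prefix each translated path by a straight flight from its RS, and cut it off at time $f/2$. This gives routes again, and removes occupancy of mass at most $2\delta\Phi_n$. The occupancy still missing on $\Omega$ has a density $h$ with $\int h=O(\delta)$. Supply it by direct routes that stay at $x$, at rate $h(x)\,dx/(f-2g(x))$. The result is a feasible plan of rate $\Phi_n+O(\delta)$. \hfill$\square$

\end{document}
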